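# Uniform switching bounds for fractional differential quasi-variational inequalities: piecewise affine data at every order in (0,1), piecewise analytic data at almost every order

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider finite-dimensional differential quasi-variational inequalities with a Caputo–Katugampola derivative of order $0<\alpha<1$, whose static inequality has a unique solution depending continuously on the data. Suppose that the resulting system is piecewise affine with time-independent matrices and analytic forcing, or that it is piecewise analytic and $\alpha$ is a Brjuno number. We prove that one constant bounds the number of changes of the active set for all solutions that stay, together with time and parameters, in a given compact set. Consequently the state and the control depend Lipschitz continuously on the data in total variation. For fractional linear complementarity systems with a P-matrix, both results hold at every order in $(0,1)$, uniformly over all initial values.

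**Keywords:** Generalized Caputo derivative; quasi-variational inequality; complementarity system; robust non-Zenoness; stability

**Mathematics Subject Classification:** 34A08; 49J40; 90C33; 34A38

## 1 Introduction

A differential variational inequality, in the sense of Pang and Stewart [1], couples a differential equation to a variational inequality. Its solutions pass through a sequence of modes, one for each set of active constraints, and a basic question is how long this sequence can be.

For first-order systems much is known. Shen and Pang [2] excluded Zeno behaviour, that is, infinitely many switchings in finite time, for linear complementarity systems with a P-matrix. Pang and Shen [3] treated strongly regular systems, and Han and Pang [4] a class of differential quasi-variational inequalities. A stronger property, *robust non-Zenoness*, asks for one bound on the number of switchings for a whole family of solutions. Such bounds go back to Sussmann [5] for piecewise analytic vector fields. Shen [6, 7] proved them for complementarity systems and piecewise affine systems.

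Du, Lu, Jiang and Xie [8] studied uniqueness and Ulam–Hyers stability for differential quasi-variational inequalities with a Caputo–Katugampola derivative. A related nonlocal problem is treated in [9]. The complementarity system that closes [8] is solved by guessing the active set and integrating. This suggests the question of how many successive guesses can be needed. We know of no earlier uniform bound at fractional order.

The first-order arguments are local in time, and no such argument can work here. The memory of a fractional system is infinite-dimensional: even the local solutions of ${}^CD^\alpha x=0$ approximate every smooth function [10]. An arbitrarily small disturbance in the past can therefore cause arbitrarily many switchings later (Example 2). One has to show that the system cannot create such a memory by its own switchings, even when these collide on many different time scales.

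We prove robust non-Zenoness in finite dimensions, when the static inequality has a unique and continuous solution, in two cases:

- piecewise affine systems with time-independent matrices and analytic forcing, at **every** order $0<\alpha<1$;
- nonlinear piecewise analytic systems, at every Brjuno order, and so at **almost every** order.

The bound is uniform on compact sets of times, states and parameters (Theorems 1 and 2). Under the same assumptions it upgrades stability in the supremum norm to Lipschitz stability in total variation (Theorem 3). The bound is not effective. The nonlinear case at non-Brjuno orders, including rational ones, is left open.

The proof has two parts. First, after finitely many switchings, however they cluster, the memory is an analytic function of finitely many parameters. This gives a Noetherian property of the kind used for limit cycles through Bautin ideals [11]. Our expansions extend the classical series in $t$ and $t^\alpha$ [12] to the region outside a cluster, where small denominators appear. Second, we follow the dominant exponents of the switching functions from scale to scale and show that they stabilize. One case needs a unique continuation lemma, proved by subtracting Taylor polynomials from a kernel as in [13].

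Section 2 collects definitions and tools. Section 3 proves the main results. Section 4 applies them to linear complementarity systems.

## 2 Preliminaries

Fix $0<\alpha<1$, $\rho>0$ and $T>0$. We write $|\cdot|$ for the maximum norm. Let $\Omega\subset\mathbb R\times\mathbb R^n\times\mathbb R^q$ be open. For a parameter $p\in\mathbb R^q$ put $z(t)=(t^\rho/\rho,x(t),p)$. We study

$$
\begin{cases}
{}^CD^{\alpha,\rho}_{0^+}x(t)=f(z(t),u(t)),\qquad x(0)=x_0,\\
u(t)\in K(z(t),u(t)),\\
\langle w-u(t),g(z(t),u(t))\rangle\ge0\quad\text{for all } w\in K(z(t),u(t)),
\end{cases}\tag{2.1}
$$

where $K(z,u)=\{w\in\mathbb R^m: c_l(z,u,w)\le 0\text{ for all }l\}$ is given by finitely many constraints. The *active set* at time $t$ is $\{l:c_l(z(t),u(t),u(t))=0\}$.

**Definition 1** A solution of (2.1) is a continuous pair $(x,u)$ on $[0,T]$ that satisfies the last two lines of (2.1) and
$$x(t)=x_0+\frac{\rho^{1-\alpha}}{\Gamma(\alpha)}\int_0^t s^{\rho-1}(t^\rho-s^\rho)^{\alpha-1}f(z(s),u(s))\,ds .$$

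**Remark 1** In the time variable $t^\rho/\rho$ this integral is the convolution with $k_\alpha(t)=t^{\alpha-1}/\Gamma(\alpha)$. The change of time preserves the number of switchings, total variation, and analyticity for $t>0$. We therefore take $\rho=1$ in all proofs.

**Definition 2** A continuous map on an open set is *piecewise analytic* if, near each point, its value always agrees with that of one of finitely many real analytic maps. A map on $\Omega$ is *piecewise affine* if these analytic maps can be taken of the form $A(p)x+B(t,p)$.

Such maps are locally Lipschitz [14].

**Definition 3** An irrational $\alpha$ is a *Brjuno number* if the denominators $q_j$ of its continued fraction satisfy $\sum_j q_j^{-1}\log q_{j+1}<\infty$.

Almost every number, and every algebraic irrational, is a Brjuno number.

**Lemma 1** (Davie's lemma [15, 16]) If $\alpha$ is a Brjuno number, there are $A_0>0$ and $\Theta:\mathbb N_0\to[0,\infty)$ such that
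$$\Theta(k)\le A_0k,\qquad \Theta(k)+\Theta(l)\le\Theta(k+l),\qquad \Theta(k)-\Theta(k-1)\ge-\log\operatorname{dist}(k\alpha,\mathbb Z)\quad(k\ge1).$$

The usual statement has $|e^{2\pi ik\alpha}-1|$ in place of the distance. Adding $k\log2\pi$ to $\Theta$ gives the form above.

Write $(1-\xi)^{\alpha-1}=\sum_j b_j\xi^j$, so that $0<b_j\le C(j+1)^{-\alpha}$. Put
$$d(\beta)=\min\{1,\operatorname{dist}(\beta,\{-1,-2,\dots\})\}.$$

**Lemma 2** If $d(\beta)>0$, then, with $C$ depending only on $\alpha$,
$$\sum_j\frac{b_j}{|\beta+1+j|}\le\frac C{d(\beta)},\qquad
\Gamma_\beta:=\frac1{\Gamma(\alpha)}\sum_j\frac{b_j}{\beta+1+j}\quad\text{satisfies}\quad|\Gamma_\beta|\le C\frac{d(\beta+\alpha)}{d(\beta)}.$$

*Proof* At most two terms have $|\beta+1+j|<1$. The others have a uniformly bounded sum by Hölder's inequality. The beta integral and analytic continuation give $\Gamma_\beta=\Gamma(\beta+1)/\Gamma(\beta+1+\alpha)$. For $\beta\ge-2$ the second bound follows from the location of the simple poles and zeros and from Stirling's formula. For $\beta\le-2$ use
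$$\Gamma_\beta=\frac{\Gamma(-\beta-\alpha)}{\Gamma(-\beta)}\,\frac{\sin\pi(\beta+\alpha)}{\sin\pi\beta}.\qquad\square$$

Let $W$ be the Banach algebra of power series $\sum H_j\xi^j$ with $\|H\|_W=\sum|H_j|<\infty$. We use the same symbols for spaces of vector-valued series.

**Lemma 3** There is $\kappa_0=\kappa_0(\alpha)>0$ with the following property. Let $\varphi$ be a bounded continuous vector function on $(0,1)$ with
$$\varphi(r)=H(r)+\int_r^1Q_\sigma(r)\,d\sigma .$$
Here $H\in W$, and $Q_\sigma$ is measurable in $\sigma$, holomorphic in $|\xi|<\sigma$, and satisfies $|Q_\sigma(\xi)|\le\kappa_0|\sigma-\xi|^{\alpha-1}|\varphi(\sigma)|$. If every coordinate of $\varphi$ has zeros accumulating at $0$, then $H=0$.

*Proof* Suppose that $\varphi(r)=O(r^{\ell-1})$ for an integer $\ell\ge1$. This is true for $\ell=1$. Let $\mathcal T$ take the Taylor polynomial of degree less than $\ell$ at $0$. For $r\ne\sigma$, the residue theorem on circles with radius increasing to $\sigma$ gives
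$$\mathbf 1_{r<\sigma}Q_\sigma(r)-\mathcal TQ_\sigma(r)=\lim\frac1{2\pi i}\oint\Big(\frac r\xi\Big)^\ell\frac{Q_\sigma(\xi)}{\xi-r}\,d\xi .$$
On $|\xi|=\sigma$ we have $3|\xi-r|\ge|\xi-\sigma|+|\sigma-r|$. So the right side is bounded by $C\kappa_0(r/\sigma)^\ell q(r,\sigma)|\varphi(\sigma)|$, where $C$ is independent of $\ell$ and
$$q(r,\sigma)=\min\Big\{|r-\sigma|^{\alpha-1},\frac{\sigma^\alpha}{|r-\sigma|}\Big\},\qquad\int_0^1q\,d\sigma\le C,\qquad\int_0^1q\,\frac{d\sigma}\sigma\le Cr^{\alpha-1}.$$
The $j$-th Taylor coefficient of $Q_\sigma$ is $O(\sigma^{\alpha-1-j}|\varphi(\sigma)|)$. Hence the polynomial $P=\mathcal TH+\int_0^1\mathcal TQ_\sigma\,d\sigma$ is well defined, and
$$|\varphi(r)-P(r)|\le\|H\|_Wr^\ell+C\kappa_0r^\ell\int_0^1q(r,\sigma)\sigma^{-\ell}|\varphi(\sigma)|\,d\sigma.\tag{2.2}$$
The right side is $O(r^{\ell-1+\alpha})$, so the zeros of $\varphi$ force $P=0$.

For $\theta>0$ the number $S_\theta=\sup|\varphi(r)|/(r^\ell+\theta r^{\ell-1})$ is finite, and (2.2) gives $S_\theta\le\|H\|_W+C\kappa_0S_\theta$. Take $C\kappa_0\le\frac12$ and let $\theta\to0$. Then $|\varphi(r)|\le2\|H\|_Wr^\ell$. By induction this holds for all $\ell$. Thus $\varphi=0$, $Q_\sigma=0$ and $H=0$. □

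To handle sequences of solutions with many time scales we use a nonprincipal ultrapower over $\mathbb N$; see [17]. We use transfer, countable saturation, underspill, and Robinson's lemma: an internal sequence that is infinitesimal at all standard indices remains so up to some infinite index.

The standard part is denoted by $\operatorname{st}$. We write $A\lesssim B$ if $A\le CB$ with $C$ finite, $A\ll B$ if this holds with $C$ infinitesimal, and $A\asymp B$ if $A\lesssim B\lesssim A$.

**Definition 4** Let $\mathcal B$ be a standard Banach space. An element of its ultrapower is *tame* if it equals $\Phi(\mu)$, where $\Phi:(\mathbb R^k,0)\to\mathcal B$ is a standard analytic germ, $k$ is finite, and $\mu$ is infinitesimal.

Finite hyperreals are tame, and so are finite tuples of tame elements. A standard analytic map, defined near the standard part of a tame element, sends it to a tame element.

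**Lemma 4** If $X\ne0$ is tame, then $X/\|X\|$ is infinitely close to a standard unit vector.

*Proof* We use the division algorithm of Grauert and Hironaka. Let $X=\Phi(\mu)$. Let $\mathfrak a$ be the ideal of convergent power series generated by all $\ell\circ\Phi$ with $\ell\in\mathcal B^*$. Order monomials $\mu^\nu$ by a weight $\gamma\cdot\nu$, where the $\gamma_i>0$ are rationally independent. By Dickson's lemma there are finitely many $\phi_i\in\mathfrak a$, with lowest terms $\mu^{\nu_i}$, such that the lowest term of every nonzero element of $\mathfrak a$ is divisible by some $\mu^{\nu_i}$.

Use the norm $\sum\|\Phi_\nu\|\theta^{\gamma\cdot\nu}$ on series. For small $\theta$ we have $\|\phi_i-\mu^{\nu_i}\|\le\frac12\|\mu^{\nu_i}\|$. Divide $\Phi$ by the monomials $\mu^{\nu_i}$ and replace these by $\phi_i$. The error has at most half the norm of $\Phi$. Iteration gives convergent $\mathcal B$-valued series with
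$$\Phi=\sum_i\phi_i\Phi_i+\Phi_0,$$
where no monomial of $\Phi_0$ is divisible by any $\mu^{\nu_i}$. Each $\ell\circ\Phi_0$ lies in $\mathfrak a$, hence is zero. So $\Phi_0=0$.

Since $\phi_i\in\mathfrak a$, the numbers $\phi_i(\mu)/\|X\|$ are finite. The assertion follows. □

## 3 Main Results

We impose the following conditions.

**(A1)** For each $z\in\Omega$ the quasi-variational inequality in (2.1) has a unique solution $U(z)$. The maps $U(z)$, $F(z)=f(z,U(z))$ and $c(z,U(z),U(z))$ are piecewise analytic.

**(A2)** Either **(a)** these maps are piecewise affine, or **(b)** $\alpha$ is a Brjuno number.

The next lemma derives (A1) from the Noor–Oettli condition [18] used in [8].

**Lemma 5** Let $f,g,c$ be analytic and each $c_l$ convex in $w$. Suppose that each $K(z,u)$ is nonempty and that the active gradients $\nabla_wc_l$ are linearly independent at each of its points. In the Euclidean norm, let $g(z,\cdot)$ be $\mu_g$-strongly monotone and $L_g$-Lipschitz, and suppose that
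$$\|P_{K(z,u)}w-P_{K(z,u')}w\|\le\tau\|u-u'\|,\qquad \tau+\sqrt{1-\mu_g^2/L_g^2}<1.$$
Then (A1) holds. If $f,g,c$ are affine in $(x,u,w)$ with matrices depending only on $p$, then (A2)(a) holds.

*Proof* By the constraint qualification, the projection and its multipliers are continuous in $(z,u,w)$. For each possible active set, the Karush–Kuhn–Tucker equations have a nonsingular Jacobian. Hence
$$\Pi(z,u)=P_{K(z,u)}\big(u-\mu_gL_g^{-2}g(z,u)\big)$$
is piecewise analytic. It is a uniform contraction in $u$, so its fixed point $U(z)$ is unique and continuous.

Near a given point, Baire's theorem lets us keep only those pieces $\Pi_i$ that agree with $\Pi$ on open sets arbitrarily close to that point. They satisfy $\|\partial_u\Pi_i\|<1$ there. The implicit function theorem for $u=\Pi_i(z,u)$ gives the analytic pieces of $U$. For affine data all these equations are linear, with matrices depending only on $p$. □

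We prove the switching bound in a more general setting. A *switched system* is a finite family of compact sets $Z_i\subset\mathbb R\times\mathbb R^n\times\mathbb R^q$ and maps $F_i$ into $\mathbb R^n$, analytic near $Z_i$, for $i\in\mathcal I$. We assume that **(a)** every $F_i$ has the form $A_i(p)x+B_i(t,p)$, or that **(b)** $\alpha$ is a Brjuno number.

A *trajectory* consists of a parameter $p$ and a function $x=x_0+k_\alpha*v$ on $[0,T]$, where $v$ is **continuous** and, for every $t$,
$$z(t)\in Z_i\quad\text{and}\quad v(t)=F_i(z(t))\qquad\text{for some }i .$$
Fix $\delta>0$ such that each $F_i$ is holomorphic and bounded by $C_0$ on the complex $4\delta$-neighbourhood of $Z_i$. An *arc* is a closed interval on which, for one fixed $i$, we have $\operatorname{dist}(z(t),Z_i)\le\delta$ and $v=F_i(z)$.

More generally, a *path* is a function $x=x_0+k_\alpha*v$ with $v$ piecewise continuous, $|v|\le C_0$, and $v=0$ for $t<0$. Paths are uniformly $\alpha$-Hölder. A path is *in mode $i$* on an interval if $\operatorname{dist}(z,Z_i)\le2\delta$ and $v=F_i(z)$ in its interior. For $t<0$ it is in an additional mode $F_0=0$, defined everywhere.

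The *input* $G$ and the *output* $M=(M_j)_{j\ge0}$ of a *block* $[a-R,a+R]$ are
$$G(\xi)=x_0+\int_{-\infty}^{a-R}k_\alpha(a+R\xi-s)v(s)\,ds,\qquad M_j=\frac{b_j}{\Gamma(\alpha)}\int_{-1}^1\xi^jv(a+R\xi)\,d\xi .$$
Expanding the kernel and using $\sum b_j/(j+1)<\infty$ gives
$$\|G-x(a-R)\|_W\le CR^\alpha,\qquad\|M\|_{\ell^1}\le C\sup|v|,\tag{3.1}$$
$$\int_{a-R}^{a+R}k_\alpha(a+r-s)v(s)\,ds=r^\alpha\sum_jM_j(R/r)^{j+1}\qquad(r\ge R).\tag{3.2}$$
Below, $R_0>0$ is a small constant depending only on $\alpha$ and the switched system.

**Lemma 6** Let $R\le R_0$ and $\operatorname{dist}(z(a-R),Z_i)\le2\delta$. Put $\mathcal LV(\xi)=\int_{-1}^\xi k_\alpha(\xi-s)V(s)\,ds$, integrating along the segment. The equations
$$X^-=G+R^\alpha\mathcal LV^-,\qquad V^-=F_i(a+R\xi,X^-,p)\tag{3.3}$$
have a unique solution in the ball of radius $\delta$ about $x(a-R)$ in $W$. It lies within $CR^\alpha$ of the centre, is uniformly Lipschitz in $G$, and is analytic in $(G,a,R,R^\alpha,p)$. As long as the path stays in mode $i$ after time $a-R$, we have $x(a+R\xi)=X^-(\xi)$.

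*Proof* For $0<r<1$,
$$(-1)^l\Gamma(\alpha)\,\mathcal L[\xi^l](-r)=\int_r^1(s-r)^{\alpha-1}s^l\,ds=\sum_jb_j\frac{r^j-r^{l+\alpha}}{l+\alpha-j}.$$
The left side is $(1-r)^\alpha$ times a polynomial, so the total coefficient of $r^{l+\alpha}$ vanishes. By Lemma 2, $\mathcal L$ is bounded on $W$.

The Taylor series of $F_i$ defines a bounded, Lipschitz and analytic map on the stated ball. By (3.1), equation (3.3) is a uniform contraction for small $R_0$. The last assertion is uniqueness for Volterra equations. □

Next we describe a path outside a cluster of switchings. Consider monomials $\xi^h\eta^k\zeta^j$ with *exponent* $\beta=h+k\alpha-j$. We allow those for which $d(\beta)>0$ and either $k\ge1$ or $j=0$. Let $E$ be the space of series in these monomials with norm $\sum\omega_{hkj}|X_{hkj}|$, where

- in case (a), $\omega_{hkj}=1/d(\beta)$;
- in case (b), $\omega_{h00}=1$ and $\omega_{hkj}=e^{A_0k-\Theta(k-1)}$ for $k\ge1$.

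In case (b), Lemma 1 shows that $E$ is a Banach algebra and that $\omega_{h,k+1,j}\le e^{A_0}d(\beta)\omega_{hkj}$. In both cases $W\subset E$ isometrically and $\omega_{hkj}\ge1/d(\beta)$. In both cases $X\mapsto F_i(a+R\xi,X,p)$ is analytic on balls in $E$ as in Lemma 6; in case (a) this needs no multiplication in $E$.

For $0\le\varepsilon<R$, a series in $E$ defines a continuous function of $r\in[\varepsilon,R]$ through
$$\xi=r/R,\qquad\eta=(r/R)^\alpha,\qquad\zeta=\varepsilon/r\quad(\zeta=0\text{ if }\varepsilon=0).$$
Put $e=(e_1,e_2)=(\varepsilon/R,(\varepsilon/R)^\alpha)$.

**Lemma 7** Let $0\le\varepsilon<R\le R_0$. Suppose that a path is in mode $i$ on $[a-R,a-\varepsilon]$ and in mode $i'$ on $[a+\varepsilon,a+R]$. Let $G,M$ be the input and output of $[a-R,a+R]$, and $G',M'$ those of $[a-\varepsilon,a+\varepsilon]$. The latter are omitted if $\varepsilon=0$.

(i) On $[\varepsilon,R]$, the function $x(a+r)$ is given by a series $X\in E$ within $CR^\alpha$ of $x(a+\varepsilon)$. Its terms free of $\eta$ are $X^-$. It is $CR^\alpha$-Lipschitz in $M'$.

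(ii) $G'$ is an analytic function of $(G,a,R,R^\alpha,p,e)$ for $|e|<1$. Both $X$ and $M$ are analytic functions of these data and $M'$.

*Proof* By (3.3),
$$G'(\xi)=X^-(e_1\xi)-R^\alpha e_2\,\mathcal L[V^-(e_1\,\cdot)](\xi).$$
Expansion of the kernel shows that the operator $V\mapsto R^{-\alpha}\int_\varepsilon^rk_\alpha(r-s)V(s)\,ds$ is represented by
$$\mathcal J_e(\xi^h\eta^k\zeta^j)=\Gamma_\beta\,\xi^h\eta^{k+1}\zeta^j-\frac{e_1^he_2^k}{\Gamma(\alpha)}\sum_{l\ge0}\frac{b_l}{\beta+1+l}\,\eta\zeta^{l+1}.$$
If the first monomial on the right is not allowed, then $\Gamma_\beta=0$. The monomials $\eta\zeta^{l+1}$ have bounded weights. By Lemma 2 and the choice of weights, $\mathcal J_e$ is uniformly bounded on $E$ for complex $|e|\le1$. It is therefore holomorphic in $|e|<1$.

Let $\widetilde M$ be $M'$ minus the output that $V^-(e_1\xi)$ would give on the inner block, and $\widetilde M=0$ if $\varepsilon=0$. By (3.2) and (3.3), the Volterra equation on $[a+\varepsilon,a+R]$ is represented by
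$$X=X^-+R^\alpha\eta\sum_j\widetilde M_j\zeta^{j+1}+R^\alpha\mathcal J_eV,\qquad V=F_{i'}(a+R\xi,X,p)-V^- .$$
This is a uniform contraction in $E$ for small $R_0$. This proves all assertions about $X$.

Finally, $M_l$ is the sum of the $l$-th output of $V^-$, of $e_1^{l+1}\widetilde M_l$, and of the contribution of $V$. A monomial of $V$ contributes
$$\frac{b_l}{\Gamma(\alpha)}\,\frac{e_1^j-e_1^{h+l+1}e_2^k}{\beta+1+l}.$$
By Lemma 2 this defines a bounded map $E\to\ell^1$, holomorphic in $|e|<1$. □

**Remark 2** In Lemmas 6 and 7 we regard $R,R^\alpha,e_1,e_2$ as independent variables. The contractions use only the smallness supplied by (3.1), with room to spare. So the solution maps are also analytic near limits of admissible data, including $R=0$ and $e=0$. In particular they send tame data, with $e$ infinitesimal, to tame elements.

We now compare a trajectory with paths that stop switching. Fix a point $z_*$ and put $\mathcal A=\{i:z_*\in Z_i\}$. Suppose that on an interval $J$ of length at most $R_0$ the trajectory stays within $\delta$ of $z_*$ and meets no $Z_i$ with $i\notin\mathcal A$.

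Let $\chi$ list all differences $F_i-F_j$, with $i,j\in\mathcal A$, that vanish at $z(t)$ for some $t\in J$. Put $y(t)=\chi(z(t))$. The listed pairs define a graph on $\mathcal A$. For each component of this graph consider the times at which $v$ is given by a mode of that component. These sets are closed in $J$, disjoint, and cover $J$, so only one is nonempty. Choose a mode in this component and call it $1$. Then
$$|v-F_1(z)|\le|\mathcal I|\,|y|\quad\text{on }J.\tag{3.4}$$

For $s\in\overline J$, let $x^s$ be the path that equals $x$ up to time $s$ and is in mode $1$ on $[s,s+2R_0]$. It exists by Lemma 6. Put $y^s(t)=\chi(t,x^s(t),p)$. We use two coordinate systems about a point $a$.

- *Incoming:* $s=a-\lambda$ with $0<\lambda\le R_0$, and $Y_\lambda(r)=y^s(a-r)$ for $|r|\le\lambda$.
- *Outgoing:* $s=a+\lambda$ with $\lambda<R\le R_0$, where the trajectory is in one mode on $[a-R,a-\lambda]$, and $Y_\lambda(r)=y^s(a+r)$ for $\lambda\le r\le R$.

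By Lemmas 6 and 7, $Y_\lambda$ is given by a series in $W$ or in $E$, respectively. Collecting equal exponents, we write
$$Y_\lambda(r)=\sum_{\beta\in\Lambda}y_\beta(\lambda)r^\beta,\qquad\|Y_\lambda\|_r=\sum_\beta|y_\beta(\lambda)|r^\beta,\qquad\Lambda=\mathbb Z+\alpha\mathbb N_0 .$$
The function determines its coefficients, because it extends holomorphically to a vertical strip in $\log r$, where they are mean values. Note that $y(s)=Y_\lambda(\lambda)$.

**Lemma 8** Let $s<s'$ lie in $\overline J$, and take all suprema over $[s,s']$. Then
$$\sup|y-y^s|\le C(s'-s)^\alpha\sup|y|,\qquad\sup|y|\le2\sup|y^s|.\tag{3.5}$$
If $s,s'$ correspond to $\lambda,\lambda'$ in either coordinate system, then
$$\|Y_{\lambda'}-Y_\lambda\|_{\lambda'}\le C\max(\lambda,\lambda')^\alpha\sup|y|.\tag{3.6}$$
In incoming coordinates, for complex $|r|\le\lambda'$,
$$|Y_{\lambda'}(r)-Y_\lambda(r)|\le C\int_{\lambda'}^\lambda|\sigma-r|^{\alpha-1}|y(a-\sigma)|\,d\sigma.\tag{3.7}$$

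*Proof* Put $\tilde v=v-F_1(t,x^s,p)$ on $[s,s']$. There $x-x^s=k_\alpha*\tilde v$, and (3.4) gives $|\tilde v|\le C|y|+Ck_\alpha*|\tilde v|$. For small $R_0$, Young's inequality gives $\|\tilde v\|\le C\|y\|$ in both $L^1(s,s')$ and $L^\infty(s,s')$. This proves (3.5).

In incoming coordinates, both $x^s$ and $x^{s'}$ solve (3.3) on $[a-\lambda',a+\lambda']$. Their inputs differ by $\int_s^{s'}k_\alpha(t-\sigma)\tilde v(\sigma)\,d\sigma$. Its norm in $W$ is at most $C\lambda^\alpha\sup|\tilde v|$, which proves (3.6).

In outgoing coordinates, apply Lemma 7 to both paths with $\varepsilon=\lambda'$. The inner outputs differ by at most $C\sup|\tilde v|$. So the series for $y^{s'}-y^s$ has norm at most $CR^\alpha\sup|y|$, and each of its terms contains $\eta$. At $r=\lambda'$ we have $\eta=(\lambda'/R)^\alpha$, and (3.6) follows.

For (3.7), put $\Delta=x^{s'}-x^s$ on the disc $|t-a|\le\lambda'$. Subtracting the two equations (3.3) gives
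$$|\Delta(t)|\le k_\alpha(|t-s'|)\|\tilde v\|_{L^1}+C\int_{[s',t]}k_\alpha(|t-\sigma|)\,|\Delta(\sigma)|\,|d\sigma|.$$
Multiply by $|t-s'|^{1-\alpha}$, take the supremum and absorb the last term. We obtain
$$|y^{s'}(t)-y^s(t)|\le C|t-s'|^{\alpha-1}\int_s^{s'}|y|.$$
Summing this over finer and finer partitions of $[s,s']$ proves (3.7) for $r\ne\lambda'$. Continuity gives it at $r=\lambda'$. □

**Lemma 9** If $a<T$ and $[0,a]$ is a finite union of arcs, then $[a,a+r]$ is an arc for some $r>0$.

*Proof* Take $z_*=z(a)$ and $J=(a,a+r)$, with $r$ so small that the list $\chi$ no longer changes as $r$ decreases. Then every coordinate of $y$ has zeros accumulating at $a$ from the right.

By Lemma 7 with $\varepsilon=0$, the function $y^a(a+r)$ is a convergent series in $r$ and $r^\alpha$. If it had a nonzero leading term $y_\beta r^\beta$, then (3.5) would give $y(a+r)=y_\beta r^\beta+o(r^\beta)$. This contradicts the existence of the zeros. So $y^a=0$. By (3.5) and (3.4), $y=0$ and $v=F_1(z)$ near $a$ on the right. □

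The next lemma is the finiteness property of the memory.

**Lemma 10** Consider an internal trajectory with arcs $[t_j,t_{j+1}]$, where $0=t_0<\dots<t_l$ and $l$ is standard. Let $a$ and $\lambda>0$ be finite. Call $s<t_l$ *separated* if $|s-t_j|\gtrsim\lambda$ for all $j\le l$.

If $a-\lambda$ is separated, the input of $[a-\lambda,a+\lambda]$ is tame. If $a+\lambda$ is also separated, its output is tame.

*Proof* We call the $t_j$ breakpoints.

*Step 1: subdivision.* Cut a block of finite radius $R$ into sub-blocks whose centres $c$ and radii $\theta$, in the coordinate $\xi$, are standard. By (3.2), the input of the sub-block $(c,\theta)$ is
$$G(c+\theta\xi)+R^\alpha\sum_{(c',\theta')}\sum_jM'_j\,\theta'^{\,j+1}(c-c'+\theta\xi)^{\alpha-1-j}.$$
Here $(c',\theta')$ runs over the earlier sub-blocks and $M'$ denotes their outputs. Summing instead over all sub-blocks, the output of the whole block is given by
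$$\sum_jM_j\zeta^j=\sum_{(c',\theta')}\sum_jM'_j\,\theta'^{\,j+1}\zeta^j(1-c'\zeta)^{\alpha-1-j}.$$
We have $|c|+\theta\le1$, $c-c'-\theta\ge\theta'$ and $1-|c'|\ge\theta'$. So, apart from the factor $R^\alpha$, both formulas are finite sums of standard bounded linear maps between $\ell^1$ spaces. They preserve tameness.

*Step 2: centred blocks.* Call a block $[a,a]+[-R,R]$ *centred* if $R\le R_0$ and every breakpoint in it has distance $\ll R$ from $a$. We claim that a centred block with tame input has tame output.

If the block contains $\nu$ breakpoints, let its complexity be $2\nu-1$ when $a$ is a breakpoint, and $2\nu$ otherwise. We use induction on the complexity. Let $\varepsilon$ be twice the largest distance from $a$ to a breakpoint in the block, and $\varepsilon=0$ if there is none. If $\varepsilon=0$, apply Lemma 7.

Otherwise Lemma 7 shows that the inner block $[a-\varepsilon,a+\varepsilon]$ has tame input. Subdivide it as in Step 1 into centred blocks, taking the standard parts of the rescaled breakpoints among the centres. Each sub-block has smaller complexity. Indeed, if one of them contains all $\nu$ breakpoints, then its centre is the breakpoint $a\pm\varepsilon/2$, and $a$ is not a breakpoint. Going from left to right, Step 1 and the induction hypothesis show that the inner output is tame. Lemma 7 now proves the claim.

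*Step 3: inputs.* We use induction on the number of breakpoints before $a-\lambda$. If there is none, the input is $x_0$. Otherwise let $a-\Delta$ be the last one.

Suppose first that $\Delta\asymp\lambda$. Choose a standard $C$ such that $C\lambda>\Delta$ and $a-C\lambda$ is separated. The block of radius $C\lambda$ about $a$ has tame input by induction. Subdivide $[a-C\lambda,a-\lambda]$ into centred blocks and apply Steps 1 and 2.

If $\Delta\gg\lambda$, the case just treated applies to the radius $R=\min(\Delta/2,R_0)\asymp\Delta$. There is no breakpoint in $[a-R,a-\lambda]$. So the formula for $G'$ in Lemma 7, which uses only the path before $a-\lambda$, shows that the required input is tame.

Finally, if $a+\lambda$ is separated, subdivide $[a-\lambda,a+\lambda]$ into centred blocks. Steps 1 and 2 show that its output is tame. □

**Lemma 11** Let $0\le\varepsilon\ll R$. Let $Y(r)=\sum y_\beta r^\beta$ be a nonzero function on $[\varepsilon,R]$ given by a tame series in $E$.

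(i) Suppose that each of $r/R$ and $\varepsilon/r$ equals $1$ or is at most $\frac12$. Then $(y_\beta r^\beta/\|Y\|_r)_\beta$ is infinitely close to a standard unit vector of $\ell^1(\Lambda)$. For two such radii $r\asymp r'$ we have $\|Y\|_r\asymp\|Y\|_{r'}$.

(ii) Every nonempty standard set $S\subset\Lambda$ has a finite nonempty subset $S_0$ such that, for standard $\beta\in S\setminus S_0$ and all $\varepsilon\ll r\ll R$,
$$|y_\beta|r^\beta\ll\max_{\beta'\in S_0}|y_{\beta'}|r^{\beta'}.$$
For $S=\Lambda$ and these $r$ we have $\sum_{\beta\notin S_0}|y_\beta|r^\beta\ll\|Y\|_r$.

*Proof* Collecting terms of equal exponent is a bounded map $E\to\ell^1(\Lambda)$. It is analytic in those of $\xi,\eta,\zeta$ that have modulus less than $1$. So $(y_\beta r^\beta)_\beta$ is tame, and Lemma 4 applies. In particular $\|Y\|_r\asymp|y_\beta|r^\beta\lesssim\|Y\|_{r'}$ for some standard $\beta$. Symmetry completes (i).

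For (ii), write $y_\beta r^\beta=\phi_\beta(\mu,\xi,\eta,\zeta)$. The standard germ $\phi_\beta$ is homogeneous of weight $\beta$ when $\mu,\xi,\eta,\zeta$ have weights $0,1,\alpha,-1$. The ring of convergent power series is Noetherian. So there is a finite $S_0\subset S$ such that each $\phi_\beta$ with $\beta\in S$ equals $\sum_{\beta'\in S_0}H_{\beta'}\phi_{\beta'}$, with analytic matrices $H_{\beta'}$.

We may keep in $H_{\beta'}$ only the terms of weight $\beta-\beta'$. If $\beta\notin S_0$, then $H_{\beta'}(0)=0$, so its value at our infinitesimal point is infinitesimal. The last assertion follows from this and (i). □

**Theorem 1** Let $0<\alpha<1$ and let a switched system satisfy (a) or (b). There is an integer $N$ such that, for every trajectory, $[0,T]$ is a union of at most $N$ arcs. The functions $x$ and $v$ are analytic in the interior of each arc.

*Proof* Analyticity follows from Lemma 6. For a trajectory put $t_0=0$, and let $t_{j+1}\le T$ be the largest time such that $[t_j,t_{j+1}]$ is an arc. By Lemma 9, $t_{j+1}>t_j$ unless $t_j=T$.

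If the theorem fails, then for each $N$ some trajectory has $t_N<T$. Their ultraproduct is an internal trajectory with $t_0<t_1<t_2<\c\dots<T$ at all standard indices. All indices of these times below are standard. A *tail* is a set $\bigcup_{l>j}[t_j,t_l]$. We pass to later tails whenever convenient.

*Step 1: the switching functions.* The numbers $\operatorname{st}t_j$ converge. By uniform Hölder continuity, $\operatorname{st}z(t_j)$ converges to a point $z_*$, and on late tails $z(t)$ lies in any given standard neighbourhood of $z_*$. The list of differences $F_i-F_{i'}$ that vanish somewhere on a tail eventually stabilizes. So (3.4) and Lemma 8 hold, by transfer, on all intervals $[t_j,t_l]$ in a tail, with one list $\chi$ and one mode $1$.

Every coordinate of $y$ vanishes somewhere on every tail. It is therefore **impossible** that
$$|y(t)-\phi(t)y_*|\le\tfrac12\phi(t)|y_*|\quad\text{on a tail, with }\phi>0\text{ and a fixed }y_*\ne0.\tag{3.8}$$
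We will derive (3.8).

No $y^s$ with $s$ in the tail vanishes on a subinterval of $[s,s+2R_0]$. Otherwise analyticity, (3.5) and (3.4) would make $[t_j,t_{j+2}]$ an arc for large $j$.

*Step 2: choice of coordinates.* Suppose first that there is $j$ with the following property: for every $l>j$, some $l'$ satisfies $t_{l'}-t_j\ge2(t_l-t_j)$. Put $a=t_j$. All $t_l-a$ with $l>j$ are then infinitesimal. Let $2R$ be the least of $R_0$ and those numbers $a-t_i$ that exceed every $t_l-a$. On a late tail, $\lambda=t-a$ satisfies $\lambda\ll R$, and $[a-R,a-\lambda]$ contains no breakpoint. We use outgoing coordinates.

Otherwise, for each $j$ there is $l(j)>j$ such that $t_l<2t_{l(j)}-t_j$ for all $l$. Countable saturation gives $a$ with $t_j<a\le2t_{l(j)}-t_j$ for all $j$. Then $a-t_{l(j)}\le(a-t_j)/2$. We use incoming coordinates.

In both cases call $\lambda=|t-a|$, for $t$ in the tail, a *radius*. The words "earlier" and "later" refer to $t$. Every radius has a later one differing from it by a factor $2$. Put $\mathcal N(\lambda)=\|Y_\lambda\|_\lambda$. This is positive and at least $|y(t)|$.

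Call a radius $\lambda$ *good* if $\big|\lambda-|t_j-a|\big|\gtrsim\lambda$ for all $j$. Only finitely many $|t_j-a|$ lie in $[\lambda/2,4\lambda]$, so every interval $[\lambda,2\lambda]$ of radii contains a good one. For good $\lambda$, Lemma 10 and Remark 2 show that $Y_\lambda$ is given by a tame series. So Lemma 11 applies, on $[\lambda,R]$ in the outgoing case and on $[0,\lambda]$ in the incoming case.

With (3.5), this gives the following. If $\lambda_0$ is good and $\lambda\asymp\lambda_0$ is later by a factor at least $2$, then
$$\|Y_{\lambda_0}\|_\lambda\asymp\mathcal N(\lambda_0),\qquad|y|\lesssim\mathcal N(\lambda_0)\ \text{ between these two radii}.\tag{3.9}$$

Either all radii on some tail are comparable in the sense of $\asymp$, or every radius has a later, incomparable one. Steps 3 and 4 treat the first alternative, and Steps 5–7 the second.

*Step 3: comparable radii, incoming case.* Fix a good $\lambda_0$. For standard $0<\sigma\le1$ and $|\xi|<\sigma$ put
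$$H_\sigma(\xi)=\operatorname{st}\frac{Y_{\sigma\lambda_0}(\lambda_0\xi)}{\mathcal N(\lambda_0)},\qquad\varphi(\sigma)=\operatorname{st}\frac{y(a-\sigma\lambda_0)}{\mathcal N(\lambda_0)}.$$
By (3.5) and (3.7), these quotients are uniformly bounded. So $H_\sigma$ is holomorphic, and Lemma 11 gives $\|H_1\|_W=1$.

By (3.7), the second quotient at $r<\sigma$ differs from the first at $\xi=r$ by $O((\sigma-r)^\alpha)$. Cauchy's estimates now show that it has infinitely close values at infinitely close points with standard part in $(0,1)$. Hence $\varphi$ is continuous there. Since all radii are comparable, every coordinate of $\varphi$ has positive zeros accumulating at $0$.

Taking standard parts in (3.7) gives, for $|\xi|<\sigma'<\sigma$,
$$|H_{\sigma'}(\xi)-H_\sigma(\xi)|\le CR_0^\alpha\int_{\sigma'}^\sigma|s-\xi|^{\alpha-1}|\varphi(s)|\,ds .$$
Also $H_\sigma(r)\to\varphi(r)$ as $\sigma\downarrow r$. By Lebesgue's differentiation theorem on a countable dense set of $\xi$ and Vitali's convergence theorem, $Q_\sigma=-\partial_\sigma H_\sigma$ exists and is holomorphic for almost every $\sigma$. For $CR_0^\alpha\le\kappa_0$, the hypotheses of Lemma 3 hold with $H=H_1$. So $H_1=0$, a contradiction.

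*Step 4: comparable radii, outgoing case.* Fix a good $\lambda_0$ and write $Y=Y_{\lambda_0}=\sum y_\beta r^\beta$. Take $S_0$ from Lemma 11 with $S=\Lambda$. Among the $\beta\in S_0$ for which $|y_\beta|\lambda_0^\beta$ is comparable to its maximum over $S_0$, choose the largest.

For all sufficiently small infinite ratios $r/\lambda_0$, Lemma 11 gives $|Y(r)-y_\beta r^\beta|\ll|y_\beta|r^\beta$, and $\|Y\|_r\le2|y_\beta|r^\beta$. By underspill, for all sufficiently large finite ratios,
$$|Y(r)-y_\beta r^\beta|\le\tfrac14|y_\beta|r^\beta,\qquad\|Y\|_r\le2|y_\beta|r^\beta .$$
For these $r$, (3.5) and (3.9) give $|y(a+r)-Y(r)|\ll\|Y\|_r$. This is (3.8).

*Step 5: dominant exponents.* From now on every radius has a later, incomparable one. We may assume that all radii are infinitesimal, and we consider only radii incomparable with the first one.

Let $\lambda\asymp\lambda'$. Choose a comparable good $\lambda_0$, earlier than both by a factor at least $2$. By (3.6) and (3.9), $\mathcal N(\lambda)\asymp\mathcal N(\lambda_0)\asymp\mathcal N(\lambda')$. If $\lambda'$ is the earlier radius, they also give
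$$\|Y_\lambda-Y_{\lambda'}\|_\lambda\ll\mathcal N(\lambda).\tag{3.10}$$
By Robinson's lemma, (3.10) persists for all earlier $\lambda'$ up to some infinite ratio. Choose among them a good one that is incomparable with $\lambda$, and apply Lemma 11(ii) to it. We obtain a finite nonempty standard set $\mathcal D(\lambda)\subset\Lambda$ with
$$|y_\beta(\lambda)|\lambda^\beta\asymp\mathcal N(\lambda)\quad(\beta\in\mathcal D(\lambda)),\qquad\sum_{\beta\notin\mathcal D(\lambda)}|y_\beta(\lambda)|\lambda^\beta\ll\mathcal N(\lambda).\tag{3.11}$$
By (3.10), comparable radii have the same set $\mathcal D$. Moreover, there are standard $\pi_\beta>0$ such that, for standard $\theta>0$,
$$\operatorname{st}\frac{\mathcal N(\theta\lambda)}{\mathcal N(\lambda)}=\sum_{\beta\in\mathcal D(\lambda)}\pi_\beta\theta^\beta.\tag{3.12}$$

*Step 6: a maximum principle.* Let $\lambda<\lambda'$ be radii and $\gamma$ a standard real number. Choose $r\in[\lambda,\lambda']$ at which $r^{-\gamma}\mathcal N(r)$ is at least half its supremum on this interval. Using (3.12) with large and small $\theta$, we find
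$$r\ll\lambda'\ \Rightarrow\ \max\mathcal D(r)\le\gamma,\qquad r\gg\lambda\ \Rightarrow\ \min\mathcal D(r)\ge\gamma.$$

This has three consequences. The first is
$$\lambda\ll\lambda'\ \Rightarrow\ \max\mathcal D(\lambda)\le\min\mathcal D(\lambda').\tag{3.13}$$
If not, choose $\gamma\notin\Lambda$ strictly between these two numbers. Then each of the cases $r\asymp\lambda$, $r\asymp\lambda'$ and $\lambda\ll r\ll\lambda'$ is contradictory.

Second, if $\min\mathcal D>\gamma$ throughout $[\lambda,\lambda']$, then $r\asymp\lambda'$. So, with one finite constant,
$$\mathcal N(\sigma)\le C(\sigma/\lambda')^\gamma\mathcal N(\lambda')\qquad(\lambda\le\sigma\le\lambda').\tag{3.14}$$

Third, let $\beta$ be standard and suppose that $\min\mathcal D>\beta-\alpha/2$ throughout $[\lambda,\lambda']$. Cut this interval at the points $2^{-j}\lambda'$. Apply (3.6) on each piece, and (3.14) with $\gamma=\beta-\alpha/2$. This gives
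$$|y_\beta(\lambda)-y_\beta(\lambda')|\lesssim\lambda'^{\,\alpha-\beta}\mathcal N(\lambda')\sum_{j\ge0}2^{-j\alpha/2}\ll\lambda'^{\,-\beta}\mathcal N(\lambda').\tag{3.15}$$

*Step 7: the exponents stabilize.* In the incoming case $\mathcal D(\lambda)\subset\mathbb N_0$. By (3.13), $\mathcal D(\lambda)$ is a fixed singleton $\{\beta\}$ from some radius $\lambda_0$ on. By (3.15),
$$|y_\beta(\lambda)-y_\beta(\lambda_0)|\ll|y_\beta(\lambda_0)|$$
for all later $\lambda$. Together with (3.11), this is (3.8) with $\phi=\lambda^\beta$.

In the outgoing case $\Lambda$ may be dense, so (3.13) is not enough. Let $\beta_\infty\le\infty$ be the supremum of all dominant exponents, and put $S=\{\beta\in\Lambda:\beta\le\beta_\infty\}$. We claim that there is a good $\lambda_0$ such that
$$|y_\beta(\lambda)-y_\beta(\lambda_0)|\lambda^\beta\ll\mathcal N(\lambda)\qquad\text{for all radii }\lambda\ge\lambda_0\text{ and standard }\beta\in S.\tag{3.16}$$
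If $\beta_\infty<\infty$, use (3.13) to choose $\lambda_0$ so that $\min\mathcal D>\beta_\infty-\alpha/2$ from then on, and apply (3.15). If $\beta_\infty=\infty$, choose $\lambda_0$ so that $\min\mathcal D>0$ from then on. Then (3.14) with $\gamma=0$ and (3.6) give $\|Y_\lambda-Y_{\lambda_0}\|_\lambda\ll\mathcal N(\lambda)$. This proves the claim.

By (3.16), $|y_\beta(\lambda_0)|\lambda^\beta\lesssim\mathcal N(\lambda)$ for standard $\beta\in S$, and the two sides are comparable for $\beta\in\mathcal D(\lambda)$. Apply Lemma 11(ii) to the single function $Y_{\lambda_0}$ and the set $S$. It shows that all $\mathcal D(\lambda)$ with $\lambda\gg\lambda_0$ lie in one finite set $S_0$. By (3.13) they are eventually a fixed singleton. Now (3.11) and (3.16) give (3.8).

Every case has led to a contradiction. □

We return to (2.1). A solution *stays in* $Z\subset\Omega$ if $z(t)\in Z$ for all $t\in[0,T]$.

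**Theorem 2** Let $0<\alpha<1$, assume (A1) and (A2), and let $Z\subset\Omega$ be compact. Let $\psi$ be a piecewise analytic vector function on $\Omega$, piecewise affine in case (a).

There is $N$ with the following property. For every solution of (2.1) that stays in $Z$, there are at most $N$ points of $[0,T]$ such that, on each complementary interval, $x$ and $u$ are analytic, the active set is constant, and each coordinate of $\psi(z(t))$ is positive, negative or identically zero.

*Proof* Cover $Z$ by finitely many closed balls on which the analytic pieces of $F$, $U$ and $\psi$ are defined. Solutions that stay in $Z$ are then trajectories of one switched system. Adjoin the bounded state $k_\alpha*u$, whose velocity is $U(z)$. Theorem 1 gives the assertion on analyticity.

Include the constraint values among the coordinates of $\psi$. It remains to bound the number of components of $\{t:\psi(z(t))\ne0\}$ for scalar $\psi$.

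Take finitely many such components $I_1<\dots<I_{2\nu}$. Let $v_*=\psi(z(t))$ on those with odd index, and $v_*=0$ elsewhere. This function is continuous. After adjoining the bounded state $k_\alpha*v_*$, we have a trajectory of the fixed switched system with modes $(F_i,\psi_j)$ and $(F_i,0)$, where $\psi_j$ are the pieces of $\psi$.

By the identity theorem, $v_*$ fails to be analytic somewhere in the interior of the convex hull of each pair $I_{2j-1}\cup I_{2j}$. These interiors are disjoint. So Theorem 1 bounds $\nu$. □

**Theorem 3** Let $0<\alpha<1$, assume (A1) and (A2), and let $Z\subset\Omega$ be compact. There is $C$ such that any two solutions that stay in $Z$, with data $(x_0,p)$ and $(\tilde x_0,\tilde p)$, satisfy
$$\operatorname{Var}_{[0,T]}(x-\tilde x)+\operatorname{Var}_{[0,T]}(u-\tilde u)\le C\big(|x_0-\tilde x_0|+|p-\tilde p|\big).$$

*Proof* The maps $F$ and $U$ are Lipschitz on $Z$. The singular Gronwall lemma therefore gives the same estimate with the supremum norm on the left.

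Let $h$ be a coordinate of $x-\tilde x$ or of $u-\tilde u$. Regard $(x,\tilde x)$ as the state of one system with parameters $(p,\tilde p,\ell)$, where $\ell$ ranges over a compact interval containing all possible values of $h$. The function $h-\ell$ is a piecewise analytic function of time, state and parameters, and piecewise affine in case (a).

By the proof of Theorem 2, the level set $\{h=\ell\}$ has at most $N'$ components, with $N'$ independent of $\ell$ and of the two solutions. For all but countably many $\ell$ these components are points. Banach's indicatrix theorem gives
$$\operatorname{Var}_{[0,T]}h=\int_{\mathbb R}\#\{t:h(t)=\ell\}\,d\ell\le2N'\sup|h|.\qquad\square$$

## 4 Examples

**Example 1** Consider the fractional linear complementarity system of [8]:
$$
\begin{cases}
{}^CD^{\alpha,\rho}_{0^+}x(t)=Ax(t)+Bu(t),\qquad x(0)=x_0,\\
0\le u(t)\perp Cx(t)+Du(t)\ge0 .
\end{cases}\tag{4.1}
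$$
Let $p=(A,B,C,D)$ range over a compact set $\mathcal P$ on which $D$ is a P-matrix, that is, all its principal minors are positive.

The static problem has a unique solution $U$ [19]. For some index set $J$ it is given by $U_J=-D_{JJ}^{-1}(Cx)_J$, with the other coordinates zero. Thus $U$ is locally bounded and has a closed graph, so it is continuous and piecewise affine. Conditions (A1) and (A2)(a) hold.

The reduced right-hand side is globally Lipschitz in $x$, uniformly on $\mathcal P$. So solutions exist and are unique, and those with $|x_0|\le1$ stay in one compact set. System (4.1) is positively homogeneous, so the restriction on $x_0$ can be removed by scaling. Theorems 2 and 3 give the following.

*For every $0<\alpha<1$, $\rho>0$ and $T>0$ there are $N$ and $L$ such that, for all $p\in\mathcal P$ and all $x_0\in\mathbb R^n$, the sign pattern of $(u,Cx+Du)$ changes at most $N$ times on $[0,T]$. Any two solutions with the same $p\in\mathcal P$ satisfy*
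$$\operatorname{Var}_{[0,T]}(x-\tilde x)+\operatorname{Var}_{[0,T]}(u-\tilde u)\le L|x_0-\tilde x_0|.$$

**Example 2** The bound depends on the equation being satisfied from the initial time on. Take $\rho=1$ and $T=3$, and consider
$${}^CD^{\alpha,1}_{0^+}x=h(t),\qquad x(0)=0,\qquad0\le u\perp u-x\ge0,$$
where $h$ is smooth and supported in $(0,1)$. Then $u=\max(x,0)$.

Choose $2<s_1<\dots<s_\nu<3$. The functions $s\mapsto(s_j-s)^{\alpha-1}$ are linearly independent on $(0,1)$, because their analytic continuations have distinct singularities. So we can choose $h$ with $(-1)^jx(s_j)>0$ for all $j$, and then scale it to be arbitrarily small.

The result is an approximate solution of (4.1), with $A=B=0$, in the Ulam–Hyers sense of [8]. It satisfies the system exactly for $t\ge1$, yet it switches at least $\nu-1$ times in $[2,3]$. At order one, $x$ would be constant for $t\ge1$. Thus, unlike the first-order bounds, Theorem 1 has no version that is local in time.
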